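\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\g}{\widetilde g}

\title{Higher Order Smoothness in Derivative-free Optimization\\ without Concentration of Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a $\gamma$-strongly convex function of $n$ variables, H\"older smooth of order $\beta>2$, from noisy values. Novitskii and Gasnikov \cite{NG} proved that the kernel-based projected gradient method satisfies
\[
\E[f(\overline x_N)-f(x^*)]=\mathcal O\left(\frac{n^{2-\frac1\beta}}{\gamma N^{\frac{\beta-1}{\beta}}}+\frac{n(1+\ln N)}{\gamma N}\right).
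\]
Their proof rests on concentration of measure on the sphere, and later analyses rest on the spherical Poincar\'e inequality. We prove the same theorem, with smaller constants, using neither. The two query points of an iteration are antipodal, so it is enough to integrate the gradient along a random semicircle joining them.

\medskip
\noindent\textbf{Keywords:} zeroth-order optimization, strong convexity, smoothing kernel, rotation argument
\end{abstract}

\section{Introduction}

We study the minimization of a strongly convex function $f$ over a convex compact set $Q\subset\R^n$ when only noisy values of $f$ can be observed. Polyak and Tsybakov \cite{PT} showed that a smoothing kernel turns higher order smoothness into faster convergence. Algorithm~\ref{alg} is the version of this idea due to Bach and Perchet \cite{BP}. Akhavan, Pontil and Tsybakov \cite{APT20} bounded its error by a quantity of order $n^2N^{-(\beta-1)/\beta}/\gamma$. The main theorem of Novitskii and Gasnikov \cite[Theorem~1]{NG} lowers $n^2$ to $n^{2-1/\beta}$.

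\begin{algorithm}[H]
\caption{Projected gradient method with a kernel estimator}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $x_1\in Q$, kernel $K$, step sizes $\alpha_k>0$, radii $\tau_k>0$.
\For{$k=1,\dots,N$}
\State Draw $r_k$ uniformly from $[-1,1]$ and $e_k$ uniformly from the unit sphere of $\R^n$.
\State Observe $y_k=f(x_k+\tau_kr_ke_k)+\xi_k$ and $y_k'=f(x_k-\tau_kr_ke_k)+\xi_k'$.
\State Put $\g_k=\frac{n}{2\tau_k}(y_k-y_k')K(r_k)e_k$ and $x_{k+1}=\Pi_Q(x_k-\alpha_k\g_k)$.
\EndFor
\State \textbf{Output:} $\overline x_N=\frac1N\sum_{k=1}^Nx_k$.
\end{algorithmic}
\end{algorithm}

The deep ingredient of that theorem is the second moment of $\g_k$. For a $G$-Lipschitz function and a random unit vector $e$, one has to show that $f(x+he)-f(x-he)$ has mean square of order $h^2G^2/n$, which is $n$ times smaller than the obvious bound. Existing proofs deduce this from a general theorem on how far a function on the sphere deviates from its mean. We ask whether such a theorem is needed.

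\medskip
\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove the theorem of \cite{NG}, for the same algorithm and parameters, from elementary calculus and the identity $\E[ee^\top]=I/n$ (Theorem~\ref{th1}). The two values are compared directly with each other along a random semicircle. At each point of it the velocity is a uniformly random tangent direction, and this accounts for the factor $1/n$.
\item As a by-product, the same estimate applied to the Taylor remainder gives the factor $n^{2-2/\beta}$ for other radii $\tau_k$ (Theorem~\ref{th2}). This factor was obtained in \cite{ACPT} under different smoothness assumptions.
\end{enumerate}

Table~\ref{tab} lists what each analysis of Algorithm~\ref{alg} takes from outside.

\begin{table}[H]
\caption{Results used without proof in analyses of Algorithm~\ref{alg}}\label{tab}
\centering\small
\begin{tabular}{|l|c|l|}
\hline
& factor & imported results\\ \hline
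Novitskii, Gasnikov \cite{NG} & $n^{2-1/\beta}$ & L\'evy concentration, through \cite[Lemma 9]{Shamir}\\ \hline
Akhavan, Chzhen, Pontil, Tsybakov \cite{ACPT} & $n^{2-2/\beta}$ & Poincar\'e inequality, Stokes' formula\\ \hline
Theorem~\ref{th1} & $n^{2-1/\beta}$ & none\\ \hline
Theorem~\ref{th2} & $n^{2-2/\beta}$ & none\\ \hline
\end{tabular}
\end{table}

\noindent\textbf{Comments on Table~\ref{tab}.}
\begin{enumerate}
\item The argument of \cite{NG}, which follows Shamir \cite{Shamir}, passes from a subgaussian tail bound to a fourth moment, then to a variance, and then to the difference of two values.
\item The simplest earlier route to Theorem~\ref{th1} that we know replaces this chain by the Poincar\'e inequality, as in \cite[Lemma~7]{ACPT}. The work is then done by the spectral gap of the spherical Laplacian, which is usually derived from spherical harmonics or from Bochner's formula. Step~1 below removes this dependence.
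\item Integration along a random circular arc is the idea of Maurey and Pisier \cite{Pisier}, who join two independent Gaussian vectors by a quarter turn. Bobkov and Volzone \cite{BV} extend it to other measures on $\R^n\times\R^n$. We use a half turn of an orthonormal pair, which ends exactly at the second query point. We have not seen this used in zero-order optimization.
\item The rest of our proof condenses known arguments. The cancellation of cross terms in Step~2 is from \cite{ACPT}, and the bias bound in Step~3 is from \cite{NG}. Step~4 is the usual telescoping for strongly convex functions \cite{HAK,APT20}.
\end{enumerate}

\section{Preliminaries}

This section fixes the setting, which is that of \cite{NG}.

\subsection{Notation}
The inner product $\la\cdot,\cdot\ra$, the norm $\|\cdot\|$, the projection $\Pi_Q$ and the $\delta$-neighborhood $U_\delta(Q)$ are Euclidean. Throughout, $r$ is uniform on $[-1,1]$, $e$ is uniform on the unit sphere of $\R^n$, and they are independent. The matrix $\E[ee^\top]$ has trace one and is scalar by symmetry. Hence
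\begin{equation}\label{iso}
\E[ee^\top]=I/n,\qquad \E\la a,e\ra^2=\|a\|^2/n\quad(a\in\R^n).
\end{equation}

\subsection{Problem}
Let $x^*$ minimize $f$ on the convex compact set $Q$. We bound the average regret
\[
\mathcal R_N=\frac1N\sum_{k=1}^N\E[f(x_k)-f(x^*)].
\]
For convex $f$, Jensen's inequality gives $\E[f(\overline x_N)-f(x^*)]\le\mathcal R_N$.

\subsection{Noise}
\begin{assumption}\label{noise}
There is $\sigma>0$ such that, for every $k$:
\begin{enumerate}
\item $\E[\xi_k^2]\le\sigma^2$ and $\E[(\xi_k')^2]\le\sigma^2$;
\item $r_k$ and $e_k$ are independent, and $(r_k,e_k)$ is independent of $(x_k,\xi_k)$ and of $(x_k,\xi_k')$.
\end{enumerate}
\end{assumption}
The noise may have nonzero mean and may depend on the past. In \cite{NG} the role of $x_k$ in item~2 is implicit: it is used when the noise is averaged out given $x_k$. Section~\ref{disc} shows that it cannot be dropped. Positivity of $\sigma$ is needed, here and there, for the prescribed radii to be nonzero.

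\subsection{Higher order smoothness}
Let $\beta>2$ and $l=\lceil\beta\rceil-1\ge2$. The class $\mathcal F_{\gamma,\beta}(L)$ consists of the $l$ times differentiable functions $f$ that are $\gamma$-strongly convex,
\[
f(z)\ge f(x)+\la\nabla f(x),z-x\ra+\tfrac\gamma2\|z-x\|^2,
\]
and whose Taylor polynomial $T_x$ of order $l$ at $x$ satisfies
\begin{equation}\label{holder}
|f(z)-T_x(z)|\le L\|z-x\|^\beta,\qquad x,z\in U_{\varepsilon_0}(Q).
\end{equation}
As in \cite{NG}, the queries are understood to stay in this neighborhood, that is, $\tau_k\le\varepsilon_0$.

\subsection{Kernel}
The kernel $K\in L^2[-1,1]$ satisfies $\E[rK(r)]=1$ and $\E[r^jK(r)]=0$ for $j=0,2,3,\dots,l$. Equivalently,
\begin{equation}\label{kernel}
\E[K(r)p(r)]=p'(0)\quad\text{for every polynomial $p$ of degree at most $l$.}
\end{equation}
The bounds involve the constants
\[
\kappa=\int_{-1}^1K^2(t)\,dt=2\,\E[K^2(r)],\qquad
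\kappa_\beta=\int_{-1}^1|t|^\beta|K(t)|\,dt=2\,\E\bigl[|r|^\beta|K(r)|\bigr].
\]

\section{Theorems}

We first prove the theorem of Novitskii and Gasnikov, and then record the by-product.

\begin{theorem}\label{th1}
Suppose that $f\in\mathcal F_{\gamma,\beta}(L)$, where $\gamma,L>0$ and $\beta>2$, that $f$ is $G$-Lipschitz on $U_{\tau_1}(Q)$, and that Assumption~\ref{noise} holds. Run Algorithm~\ref{alg} with
\[
\tau_k=\left(\frac{3\kappa\sigma^2n}{2(\beta-1)(\kappa_\beta L)^2\,k}\right)^{\frac1{2\beta}},\qquad\alpha_k=\frac2{\gamma k}.
\]
Then, for all $n,N\ge1$,
\[
\E[f(\overline x_N)-f(x^*)]\le\mathcal R_N\le\frac1\gamma\left(n^{2-\frac1\beta}\frac{A_1}{N^{\frac{\beta-1}\beta}}+A_2\frac{n(1+\ln N)}N\right),
\]
where $A_1=\frac32\beta(\kappa\sigma^2)^{\frac{\beta-1}\beta}(\kappa_\beta L)^{\frac2\beta}$ and $A_2=\frac{\pi^2}4\kappa G^2$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (The semicircle).} Let $\varphi$ be a $C^1$ function with $\|\nabla\varphi\|\le M$ on the closed ball of radius $|h|$ about $x$. We claim that
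\begin{equation}\label{semi}
\E\bigl(\varphi(x+he)-\varphi(x-he)\bigr)^2\le\frac{2\pi^2h^2M^2}n.
\end{equation}
For $n=1$ the left side is at most $4h^2M^2$. For $n\ge2$, let $e,u$ be the first two columns of a uniformly random orthogonal matrix. The path $e(t)=e\cos t+u\sin t$, $0\le t\le\pi$, joins $e$ to $-e$. For each $t$ the pair $(e(t),e'(t))$ has the same law as $(e,u)$, because it arises from multiplying the matrix on the right by a fixed rotation. So the Cauchy--Schwarz inequality in $t$ gives
\begin{align*}
\E\bigl(\varphi(x+he)-\varphi(x-he)\bigr)^2
&=h^2\,\E\left(\int_0^\pi\la\nabla\varphi(x+he(t)),e'(t)\ra\,dt\right)^2\\
&\le\pi^2h^2\,\E\la\nabla\varphi(x+he),u\ra^2.
\end{align*}
Given $e$, the vector $u$ is uniform on the unit sphere of $e^\perp$. By \eqref{iso} in that space, the last expectation is at most $M^2/(n-1)\le2M^2/n$. This proves \eqref{semi}.

\medskip
\textbf{Step 2 (Second moment).} In this step and the next we omit the index $k$ and write $\Delta\varphi=\varphi(x+\tau re)-\varphi(x-\tau re)$. Thus $\g=\frac n{2\tau}(\Delta f+\xi-\xi')K(r)e$. Since $\Delta f$ is odd in $e$, the cross terms $K^2(r)\xi\,\Delta f$ and $K^2(r)\xi'\Delta f$ have mean zero by Assumption~\ref{noise}. Apply \eqref{semi} to $f$, given $x$ and $r$, and use $(\xi-\xi')^2\le2\xi^2+2(\xi')^2$:
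\begin{equation}\label{second}
\E\|\g\|^2\le\frac{n^2}{4\tau^2}\cdot\frac\kappa2\left(\frac{2\pi^2\tau^2G^2}n+4\sigma^2\right)=A_2n+\frac{\kappa\sigma^2n^2}{2\tau^2}.
\end{equation}

\medskip
\textbf{Step 3 (Bias).} Condition on $x$ and write $f=T_x+R$. The noise contributes nothing to $\E[\g\mid x]$, because $\E[K(r)e]=0$. By \eqref{kernel} and \eqref{iso}, the polynomial $T_x$ contributes $n\,\E_e[\la\nabla f(x),e\ra e]=\nabla f(x)$. Hence the bias $b=\E[\g\mid x]-\nabla f(x)$ satisfies, for every unit vector $v$,
\begin{equation}\label{biasid}
\la b,v\ra=\frac n{2\tau}\,\E_{r,e}\bigl[\Delta R\cdot K(r)\la e,v\ra\bigr].
\end{equation}
Here $|\Delta R|\le2L|\tau r|^\beta$ by \eqref{holder}, and $\E|\la e,v\ra|\le n^{-1/2}$ by \eqref{iso}. Therefore
\begin{equation}\label{bias}
\|b\|\le\tfrac12\kappa_\beta L\sqrt n\,\tau^{\beta-1}.
\end{equation}

\medskip
\textbf{Step 4 (Summation).} Put $d_k=x_k-x^*$. Strong convexity and the inequality $-\la b_k,d_k\ra\le\frac1\gamma\|b_k\|^2+\frac\gamma4\|d_k\|^2$ give the first line below. Squaring $\|d_{k+1}\|\le\|d_k-\alpha_k\g_k\|$ gives the second:
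\begin{align*}
f(x_k)-f(x^*)&\le\la\E[\g_k\mid x_k],d_k\ra-\tfrac\gamma4\|d_k\|^2+\tfrac1\gamma\|b_k\|^2,\\
\la\g_k,d_k\ra&\le\tfrac{\gamma k}4\bigl(\|d_k\|^2-\|d_{k+1}\|^2\bigr)+\tfrac1{\gamma k}\|\g_k\|^2.
\end{align*}
Take expectations, add the two lines and sum over $k$. The terms $(k-1)\|d_k\|^2-k\|d_{k+1}\|^2$ add up to $-N\|d_{N+1}\|^2\le0$. Writing $w_k=\kappa\sigma^2n^2/(k\tau_k^2)$ and using \eqref{second}, we obtain
\begin{equation}\label{sum}
\gamma N\mathcal R_N\le\sum_{k=1}^N\left(\E\|b_k\|^2+\frac{w_k}2+\frac{A_2n}k\right).
\end{equation}
For the chosen $\tau_k$, the bound \eqref{bias} reads $\|b_k\|^2\le\frac3{8(\beta-1)}w_k\le\frac12w_k$, and
\[
w_k=\left(\tfrac{2(\beta-1)}3\right)^{\frac1\beta}(\kappa\sigma^2)^{\frac{\beta-1}\beta}(\kappa_\beta L)^{\frac2\beta}\,n^{2-\frac1\beta}k^{\frac1\beta-1}\le\frac{A_1}\beta\,n^{2-\frac1\beta}k^{\frac1\beta-1},
\]
since $\beta^{1/\beta}<\frac32$. The theorem follows from $\sum_{k\le N}k^{1/\beta-1}\le\beta N^{1/\beta}$ and $\sum_{k\le N}1/k\le1+\ln N$.
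\end{proof}

Theorem~\ref{th1} contains \cite[Theorem~1]{NG}, constants included. There $A_1$ is twice as large, and $A_2=3c\kappa G^2$, where $c$ is the constant in the inequality $\sqrt{\E(\varphi(e)-\E\varphi(e))^4}\le c/n$ for $1$-Lipschitz $\varphi$. A linear $\varphi$ shows that $c\ge1$, so $3c>\pi^2/4$.

The next result is not needed for Theorem~\ref{th1}. It shows that \eqref{semi} also removes the factor $\sqrt n$ from the bias.

\begin{theorem}\label{th2}
Put $\Lambda=2^{\beta+1}\kappa L$. In Theorem~\ref{th1}, take instead $\tau_k=\bigl(\kappa\sigma^2n^2/(\Lambda^2k)\bigr)^{1/(2\beta)}$, and suppose that $2\tau_1\le\varepsilon_0$. Then
\[
\mathcal R_N\le\frac1\gamma\left(\beta\Lambda^{\frac2\beta}\Bigl(\frac{\kappa\sigma^2n^2}N\Bigr)^{\frac{\beta-1}\beta}+A_2\frac{n(1+\ln N)}N\right).
\]
\end{theorem}

\begin{proof}
\textbf{Step 1 (Gradient of the remainder).} We keep the notation of Step~3 above and use the classical device of comparing Taylor polynomials at nearby points. Let $\|z-x\|\le\tau$ and $\|v\|=1$. The polynomial $p(t)=(T_z-T_x)(z+\tau tv)$ has degree at most $l$, and $p'(0)=\tau\la\nabla R(z),v\ra$. Applying \eqref{holder} at $z$ and at $x$ gives $|p|\le(1+2^\beta)L\tau^\beta$ on $[-1,1]$. By \eqref{kernel} and $\E|K(r)|\le\sqrt{\kappa/2}$,
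\[
\|\nabla R(z)\|\le M:=(1+2^\beta)\sqrt{\kappa/2}\;L\tau^{\beta-1}.
\]

\textbf{Step 2 (Bias and summation).} Apply the Cauchy--Schwarz inequality to \eqref{biasid}, and then \eqref{semi} to $R$. Since $1+2^\beta\le\frac54\,2^\beta$ and $25\pi^2<256$,
\[
\|b\|^2\le\frac{n^2}{4\tau^2}\cdot\frac{2\pi^2\tau^2M^2}n\cdot\frac\kappa{2n}=\frac{\pi^2}4\kappa M^2\le\frac12\Lambda^2\tau^{2\beta-2}.
\]
For the new radii this says $\|b_k\|^2\le\frac12w_k$, where now $w_k=\Lambda^{2/\beta}(\kappa\sigma^2n^2/k)^{(\beta-1)/\beta}$. Inequality \eqref{sum} did not depend on the choice of radii, and we sum it as before.
\end{proof}

\section{Discussion and related work}\label{disc}

Some estimate like \eqref{semi} is needed to reach the full statement of Theorem~\ref{th1}. The pointwise bound $|\Delta f|\le2G\tau$ would put $n^2$ in place of $n$ in the second term. The Poincar\'e inequality gives \eqref{semi} with $4$ in place of $\pi^2$, so avoiding it costs only a numerical factor in $A_2$.

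The factor $n^{2-1/\beta}$ was also obtained in \cite{APT21}, with a different gradient estimator. The factor $n^{2-2/\beta}$ is proved in \cite{ACPT} for functions with a H\"older continuous $l$-th derivative and a Lipschitz gradient. For that class it has recently been shown to be minimax optimal \cite{Zhang,Loginov}. Theorem~\ref{th2} reaches it for Lipschitz functions under the remainder condition \eqref{holder}.

Finally, we explain why $x_k$ appears in Assumption~\ref{noise}, as it does in \cite[Assumption~B]{ACPT}. Independence of the noise from $(r_k,e_k)$ alone does not imply convergence. Take $n=1$, $Q=[-1,1]$, $f(x)=x^2/2$, $\beta=3$ and $K(r)=3r$. Let $s$ be a fair sign independent of all the $r_j$ and $e_j$, and put $\xi_k=-\sigma s\operatorname{sign}(r_ke_k)$ and $\xi_k'=0$. Then $(\xi_k,\xi_k')$ is independent of $(r_k,e_k)$, but
\[
-s\g_k=3|r_k|\Bigl(\frac\sigma{2\tau_k}-s|r_k|x_k\Bigr)\ge3|r_k|\qquad\text{once }\tau_k\le\sigma/4.
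\]
Almost surely $\sum_k\alpha_k|r_k|=\infty$, so $x_k=s$ for all large $k$, and the error tends to $1/2$.

\end{document}
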